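# Approximating All Reflection Coefficients of Polynomially Conditioned Positive Definite Toeplitz Matrices in $O(n\log n\log\log n)$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant preconditioners solve many Toeplitz systems in $O(n\log n)$ operations, but they do not produce the reflection coefficients or the triangular factorization. For these, the superfast Schur algorithm takes $O(n\log^2 n)$ operations. Let $A_n=LDL^*$ be any Hermitian positive definite Toeplitz matrix with unit diagonal and condition number at most $\kappa$, and let $p=\lceil\log_2(n\kappa/\epsilon)\rceil$. We show that all the reflection coefficients, all the pivots, and the products of $L$ and $L^{-1}$ with a bounded vector can be computed with error $\epsilon$ in $O(n\log n\log p)$ operations on numbers of $O(p)$ bits. If $\kappa$ and $1/\epsilon$ are polynomial in $n$, this is $O(n\log n\log\log n)$. The bound extends to matrices of fixed displacement rank when $\kappa$ bounds the generators and the inverses of all leading sections. The method replaces the long Fourier transforms of the Schur algorithm by banded circulants.

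**Abbreviated Title.** Reflection Coefficients of Toeplitz Matrices

**Key words.** Toeplitz matrix, circulant matrix, Levinson recursion, Schur algorithm, nonlinear Fourier transform

**AMS(MOS) subject classifications.** 65F05, 15B05, 65Y20

## 1. Introduction.

This paper concerns the cost of factoring a Hermitian positive definite Toeplitz matrix $A_n=(a_{i-j})$, whose leading sections we denote by $A_k$. In $O(n^2)$ operations, the recursion of Levinson [10] yields much more than the solution of $A_nx=b$. It gives the reflection coefficients

$$\gamma_k=\text{the last entry of }A_k^{-1}(a_1,\dots,a_k)^T,\qquad 1\le k<n, \tag{1}$$

as well as the pivots and the vector $L^{-1}b$ of the factorization $A_n=LDL^*$. In time series analysis these are the partial autocorrelations, the prediction error variances and the innovations. In inverse scattering the $\gamma_k$ describe the medium to be recovered.

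Toeplitz solvers of complexity $O(n\log^2n)$ were found by Bitmead and Anderson [3] and by Brent, Gustavson and Yun [5]. The divide and conquer Schur algorithm of de Hoog [7] and Ammar and Gragg [1] delivers all the $\gamma_k$ at that cost. It has $\log_2 n$ levels, and on each of them it multiplies polynomials of total degree $O(n)$ by the Fast Fourier Transform (FFT).

The circulant preconditioners of Strang [18] remove one logarithm when only $x$ is wanted. R. Chan [6] proved that they reach a fixed accuracy in $O(n\log n)$ operations for every positive generating function in the Wiener class. He also related the rate of convergence to the smoothness of that function. These iterations do not give the $\gamma_k$ or the factor $L$. Neither do the hierarchical solvers in [2, 21], which work with the Fourier transform of $A_n$, where the leading sections are no longer visible. Even an $O(n\log n)$ solver, called on each level of the Schur algorithm, leads back to $O(n\log^2n)$. We know of no earlier method that obtains all the $\gamma_k$ to accuracy $n^{-c}$, for arbitrary fixed $c$, with asymptotically less work than $\log n$ multiplications of polynomials of degree $n$.

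We show that the second logarithm can be replaced by the logarithm of the number of digits. If $a_0=1$ and $\|A_n^{-1}\|_2\le\kappa$, then all the quantities above can be found with error $\epsilon$, for bounded $b$, in $O(n\log n\log p)$ operations. Here $p=\lceil\log_2(n\kappa/\epsilon)\rceil$, and words of $O(p)$ bits suffice. No generating function is assumed. The bound is $o(n\log^2n)$ whenever $\log(\kappa/\epsilon)=n^{o(1)}$.

The idea is to store every polynomial in the Schur algorithm by its values on an oversampled grid. To pass between grids we multiply by a circulant whose generating function is ours to choose. As in [6], a smooth generating function concentrates the matrix on its central diagonals. Ours needs only $O(p)$ diagonals, and so it can be applied in $O(\log p)$ operations per entry.

Interpolation between the levels of a recursion is familiar from the multilevel multipole method [15] and from the Legendre transform of Suda and Takami [19]. Those problems are linear, and the work per sample grows at least linearly with the number of digits. Convolution by sections is due to Stockham [17]. A cost per point that is polylogarithmic in the number of digits was obtained for polynomial evaluation by Reif [14]. The additional difficulty here is that each factor depends nonlinearly on the earlier ones, so that all errors are fed back. For the stability of the $O(n^2)$ Schur algorithm see [4], and for that of superfast variants see [11, 16].

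The banded circulants are constructed in §2. In §3 we use them to accelerate a general class of stable recursions. In §4 we show that Gaussian elimination belongs to this class for Toeplitz-like matrices with bounded generators and well-conditioned leading sections. Reflection coefficients and Schur parameters are treated in §5. In §6 we show that computing reflection coefficients is at least as hard as approximate convolution.

Throughout, $n\ge2$, $\kappa\ge 2$ and $0<\epsilon\le 1/2$, and the bound $\kappa$ is known. An *operation* is an arithmetic operation on complex fixed point numbers with $w$ binary digits after the point. It commits an error $O(2^{-w})$, and the data are rounded in the same way. Roots of unity, and other constants that depend only on $n$ and $w$, are taken from tables.

## 2. Resampling by Banded Circulants.

We use Laurent polynomials $F=\sum F_jz^j$ whose coefficients are scalars, row vectors or matrices of a fixed size. We give them the Wiener norm

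$$\|F\|=\sum_j\|F_j\|_2,$$

which is submultiplicative. We write $[F]_0=F_0$, and $F\in\mathcal T_d$ if $F_j=0$ for $|j|>d$.

An *array* of even length $N$ is a list of values at the points $e^{2\pi i a/N}$, $0\le a<N$. Its *interpolant* is the Laurent polynomial with exponents in $(-N/2,N/2]$ that takes these values. Each coefficient of the interpolant is bounded by the largest entry of the array. Hence, if an array is within $\tau$ of the values of some $F\in\mathcal T_d$ with $d<N/2$, then its interpolant is

$$F+e,\qquad \|e\|\le N\tau. \tag{2}$$

Our generating function is the smoothed step

$$\psi(\theta)=\frac1{2\pi}\int_{-5\pi/32}^{5\pi/32}K_q(\theta-t)\,dt,\qquad K_q(t)=\binom{2q}{q}^{-1}\Big(2\cos\frac t2\Big)^{2q}.$$

It is a trigonometric polynomial of degree $q$, with coefficients

$$\psi_0=\frac5{32},\qquad \psi_k=\frac{\sin(5\pi k/32)}{\pi k}\binom{2q}{q+k}\binom{2q}{q}^{-1},\quad 0<|k|\le q.$$

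The de la Vallée Poussin kernel $K_q$ is nonnegative and has mean one. It is at most $(2q+1)\cos^{2q}(\pi/64)$ for $\pi/32\le|t|\le\pi$. We choose a power of two $q=O(w)$ for which this bound is at most $2^{-w}$. Then $0\le\psi\le1$, and

$$\psi(\theta)\ge1-2^{-w}\ \text{ for }|\theta|\le\frac\pi8,\qquad \psi(\theta)\le2^{-w}\ \text{ for }\frac{3\pi}{16}\le|\theta|\le\pi. \tag{3}$$

Let $C_N$ be the circulant given by $(C_Nv)_a=\sum_{|k|\le q}\psi_kv_{a-k}$, with indices taken modulo $N$. For each power of two $m$ we define three linear maps.

- The *restriction* $R_m$ applies $C_{32m}$ to an array of length $32m$ and keeps the $16m$ entries of even index.
- The *extension* $E_m$ doubles the entries of an array of length $16m$, inserts a zero after each of them, and applies $C_{32m}$.
- The *window* $W_m$ acts on Laurent polynomials. It multiplies $F_j$ by $1$ if $|j|\le2m$, by $\psi(\pi j/16m)$ if $2m<|j|<3m$, and by $0$ if $|j|\ge3m$.

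Clearly $W_mF\in\mathcal T_{3m}$ and $\|W_mF\|\le\|F\|$. The widths have been chosen so that

$$W_{2m}(FM)=FM,\quad W_{2m}(MF)=MF\qquad\text{for }F\in\mathcal T_{3m},\ M\in\mathcal T_m, \tag{4}$$

$$W_m\big((W_{2m}F)M\big)=W_m(FM)\qquad\text{for all }F\text{ and all }M\in\mathcal T_m. \tag{5}$$

Indeed, the products in (4) lie in $\mathcal T_{4m}$. For (5), the coefficients of $FM$ with $|j|<3m$ involve only those of $F$ with $|j|<4m$.

**Theorem 1.** *Let $v$ be an array of length $32m$, respectively $16m$, with interpolant $F$ and with entries of norm at most $\beta$, where $\beta\ge1$. Then $R_mv$, respectively $E_mv$, can be computed in $O(m\log w)$ operations. The computed entries differ from the values of $W_mF$ by at most $(2m)^{O(1)}\beta2^{-w}$. If $\log(m\beta)=O(w)$, the same accuracy can be reached in $O(mw\log w)$ bit operations.*

**Proof:** Put $N=32m$. The values of $z^j$ form an eigenvector of $C_N$ with eigenvalue $\psi(\pi j/16m)$. By (3), for $|j|\le N/2$ this eigenvalue is within $2^{-w}$ of the multiplier that defines $W_m$. Thus in exact arithmetic $R_mv$ is within $N\beta2^{-w}$ of the values of $W_mF$.

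For $E_m$, doubling the entries and inserting zeros gives an array whose interpolant has the coefficients of $F$ repeated with period $16m$. These coincide with the $F_j$ for $|j|<3m$, so the same bound holds.

If $N\le4q$, we apply $C_N$ by FFTs of length $N$. Otherwise we cut the output into $N/q$ blocks of length $q$. Each block is part of the convolution of $3q$ cyclically consecutive input entries with the $\psi_k$, and we compute it by FFTs of length $8q$. In both cases the cost is $O(N\log q)$. There are $O(\log N)$ stages of butterflies and one stage of pointwise products. A stage of butterflies increases the sizes and the inherited errors by at most a constant factor. Hence the rounding error is $N^{O(1)}\beta2^{-w}$.

For the last assertion, we compute each of these convolutions exactly from the rounded data, by packing the entries into long integers. A convolution of length $\ell=O(q)$ then takes $O(1)$ products of integers of $O(\ell w)$ bits. Two integers of $t$ bits can be multiplied in $O(t\log t)$ bit operations [8]. The cost is therefore $O(w\log w)$ per entry. $\square$

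## 3. The Fast Recursion.

Let $X$ be a polynomial of degree less than $n$ whose coefficients are row vectors of a fixed length $s$. Let $\Phi_0,\dots,\Phi_{n-1}$ be maps that send a row vector in their domain to an $s$ by $s$ matrix function $P+z^{-1}Q$. We consider the recursion

$$\xi_k=[XM_{0,k}]_0,\qquad M_k=\Phi_k(\xi_k),\qquad 0\le k<n, \tag{6}$$

where $M_{i,j}=M_iM_{i+1}\cdots M_{j-1}$ and $M_{i,i}$ is the identity.

We call $\tilde\xi_0,\dots,\tilde\xi_k$ a *$\delta$-run* if

$$\|\tilde\xi_j-[X\tilde M_{0,j}]_0\|_2\le\delta,\qquad 0\le j\le k,$$

where the products $\tilde M_{i,j}$ are formed from the factors $\tilde M_i=\Phi_i(\tilde\xi_i)$. For $\Gamma\ge2$, we say that (6) is *$\Gamma$-stable* if the following hold.

(a) $\|X\|\le\Gamma$, and $\|M_{i,j}\|\le\Gamma$ for $0\le i\le j\le n$.

(b) If $\delta\le1/\Gamma$ and $\tilde\xi_0,\dots,\tilde\xi_k$ is a $\delta$-run, then $\tilde M_k=\Phi_k(\tilde\xi_k)$ is defined and $\|\tilde M_k-M_k\|\le\Gamma\delta$.

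(c) At such a point, and for $2^{-w}\le1/\Gamma$, the map $\Phi_k$ can be evaluated with error at most $\Gamma2^{-w}$ in $O(1)$ operations on numbers of modulus at most $\Gamma$.

**Lemma 1.** *Let (6) be $\Gamma$-stable and let $\tilde\xi_0,\dots,\tilde\xi_k$ be a $\delta$-run with $2n\Gamma^2\delta\le1$. Then for $0\le i\le j\le k+1$,*

$$\|\tilde M_{i,j}-M_{i,j}\|\le2n\Gamma^3\delta,\qquad\|\tilde M_{i,j}\|\le2\Gamma.$$

**Proof:** Both bounds follow by induction on $j$ from (a), (b) and the identity

$$\tilde M_{i,j}-M_{i,j}=\sum_{t=i}^{j-1}\tilde M_{i,t}(\tilde M_t-M_t)M_{t+1,j}.\qquad\square$$

**Theorem 2.** *Let (6) be $\Gamma$-stable, with $s$ fixed, and put $p=\lceil\log_2(n\Gamma/\epsilon)\rceil$. Then all the $\xi_k$ and all the coefficients of $M_{0,n}$ can be computed with error at most $\epsilon$ in $O(n\log n\log p)$ operations on numbers of $O(p)$ bits. They can also be computed in $O(np\log n\log p)$ bit operations.*

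**Proof:** By appending maps whose value is always the identity, we may assume that $n$ is a power of two.

*The algorithm.* The procedure $\mathrm{RUN}(J,y)$ takes a dyadic interval $J$ of indices and an array $y$ of $16|J|$ row vectors. It returns an array of $32|J|$ matrices. A dot denotes the pointwise product of arrays.

- If $J=\{k\}$, record the mean of $y$ as $\tilde\xi_k$. Form the array $v$ of the values of $\Phi_k(\tilde\xi_k)$ at the 16th roots of unity, and return $E_1v$.
- If $J$ has length $2m$, with left half $J_0$ and right half $J_1$, compute
$$v_0=\mathrm{RUN}(J_0,R_my),\qquad v_1=\mathrm{RUN}\big(J_1,R_m(y\cdot v_0)\big),$$
and return $E_{2m}(v_0\cdot v_1)$.

We evaluate $X$ at $16n$ points by the FFT, call RUN on $[0,n)$, and interpolate the returned array by an inverse FFT.

By Theorem 1, the work in the call on $J$, apart from its two recursive calls, is $O(|J|\log w)$. The total is therefore $O(n\log n\log w)$. Outside the restrictions and extensions only $O(n\log n)$ operations are used. So both cost bounds will follow once we show that some $w=O(p)$ gives the accuracy $\epsilon$, with all numbers of size $(n\Gamma)^{O(1)}$.

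*The local errors.* We attach two Laurent polynomials $Y_J,V_J\in\mathcal T_{3|J|}$ to each call. For $J=[0,n)$ let $Y_J=X$. For any other $J$, the input $y$ was obtained by applying $R_{|J|}$ to some computed array, and $Y_J$ is $W_{|J|}$ applied to the interpolant of that array. Likewise the output of the call is obtained by applying $E_{|J|}$ to a computed array, and $V_J$ is $W_{|J|}$ applied to its interpolant.

Suppose that the polynomials $Y_J$ and $V_J$ formed so far have norm at most $3\Gamma^2$. By Theorem 1, the inputs and outputs of the calls are within $(n\Gamma)^{O(1)}2^{-w}$ of their values. If $|J|=2m$, then $Y_J$, $Y_JV_{J_0}$ and $V_{J_0}V_{J_1}$ lie in $\mathcal T_{9m}$, and their arrays have length $32m$. Hence (2) gives

$$Y_{J_0}=W_m(Y_J+e),\qquad Y_{J_1}=W_m(Y_JV_{J_0}+e),\qquad V_J=W_{2m}(V_{J_0}V_{J_1}+e). \tag{7}$$

For $J=\{k\}$, using also (c), we have

$$\tilde\xi_k=[Y_J]_0+e,\qquad V_J=W_1(\tilde M_k+e). \tag{8}$$

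Here $\tilde M_k$ is the exact value of $\Phi_k$ at the computed $\tilde\xi_k$. Each $e$ stands for a different error, with

$$\|e\|\le\eta\equiv(n\Gamma)^{c}2^{-w},$$

where $c$ depends only on $s$. We choose $w=O(p)$ so that $\eta\le\epsilon/(1000n^3\Gamma^9)$, and we put

$$\eta_1=16n\Gamma^2\eta,\qquad\delta=9n\Gamma^3\eta_1.$$

Then $\eta_1^2\le\eta$ and $3n\Gamma^4\delta\le\epsilon/2$. In particular Lemma 1 applies to every $\delta$-run.

For $J=[j,j')$ write $\tilde M_J=\tilde M_{j,j'}$ and $\Delta_J=V_J-\tilde M_J$. We prove the following three statements together, by induction on the order in which the quantities are formed.

(i) $\|\Delta_J\|\le\eta_1$.

(ii) $Y_J=W_{|J|}(X\tilde M_{0,j}+B_J)$ for some $B_J$ with $\|B_J\|\le8n\Gamma^3\eta_1$.

(iii) The $\tilde\xi_k$ recorded so far form a $\delta$-run.

By (iii) and Lemma 1, all products of consecutive factors found so far have norm at most $2\Gamma$. Then (i) and (ii) give $\|V_J\|,\|Y_J\|\le3\Gamma^2$. This justifies (7) and (8) at the next step.

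*Proof of (i).* For $|J|=1$, equation (8) gives $\Delta_J=W_1e$, which we call $F_J$. For $|J|=2m$, expand

$$V_{J_0}V_{J_1}=\tilde M_J+\Delta_{J_0}\tilde M_{J_1}+\tilde M_{J_0}\Delta_{J_1}+\Delta_{J_0}\Delta_{J_1}.$$

By (4), the window $W_{2m}$ leaves the first three terms unchanged. Therefore

$$\Delta_J=\Delta_{J_0}\tilde M_{J_1}+\tilde M_{J_0}\Delta_{J_1}+F_J,\qquad F_J=W_{2m}(\Delta_{J_0}\Delta_{J_1}+e),$$

and $\|F_J\|\le\eta_1^2+\eta\le2\eta$. Repeated substitution gives

$$\Delta_J=\sum_{K=[k,k')\subseteq J}\tilde M_{j,k}\,F_K\,\tilde M_{k',j'},$$

where $K$ runs over the dyadic subintervals of $J$. There are fewer than $2n$ terms, each of norm at most $8\Gamma^2\eta$. This proves (i).

*Proof of (ii).* For $J=[0,n)$ take $B_J=0$. Let $|J|=2m$, and insert $V_{J_0}=\tilde M_{J_0}+\Delta_{J_0}$ in (7). By (5), the representation in (ii) passes to the two halves with

$$B_{J_0}=B_J+F'_{J_0},\qquad B_{J_1}=B_J\tilde M_{J_0}+F'_{J_1},$$

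where $F'_{J_0}=e$ and $F'_{J_1}=Y_J\Delta_{J_0}+e$. Both of these have norm at most $4\Gamma^2\eta_1$. Hence for every $J=[j,j')$,

$$B_J=\sum_{K=[k,k')\supseteq J}F'_K\,\tilde M_{k,j},$$

where $K$ runs over the dyadic intervals other than $[0,n)$ that contain $J$. There are at most $n$ terms, each of norm at most $8\Gamma^3\eta_1$. This proves (ii).

*Proof of (iii).* The window does not alter the constant coefficient. So (8) and (ii) give

$$\|\tilde\xi_k-[X\tilde M_{0,k}]_0\|_2\le8n\Gamma^3\eta_1+\eta\le\delta.$$

The induction is complete. Lemma 1 now gives

$$\|\tilde\xi_k-\xi_k\|_2\le\delta+2n\Gamma^4\delta\le\frac\epsilon2,\qquad\|V_{[0,n)}-M_{0,n}\|\le\eta_1+2n\Gamma^3\delta\le\frac\epsilon2.$$

The last extension and the inverse FFT add an error of at most $\eta$, provided that $c$ was chosen large enough. $\square$

*Remark:* Identities (4) and (5) are what keep the word length at $O(p)$. They ensure that each local error is multiplied by at most two of the products $\tilde M_{i,j}$. An estimate made level by level would lose a factor $\Gamma$ on each of the $\log_2n$ levels.

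Taking $X=0$ and constant maps $\Phi_k$, we obtain

**Corollary 1.** *Let $M_k=P_k+z^{-1}Q_k$, $0\le k<n$, be given matrices of fixed order with $\|M_{i,j}\|\le\Gamma$ for all $i\le j$. Then the coefficients of $M_{0,n}$ can be computed with error $\epsilon$ within the bounds of Theorem 2.*

If the $M_k$ are unitary for $|z|=1$, we may take $\Gamma=n+1$, and the cost is $O(n\log n\log\log(n/\epsilon))$ with no further hypothesis. The nonlinear Fourier transform on $SU(2)$ is such a product, up to a diagonal monomial factor. For the earlier $O(n\log^2n)$ method, see Wahls and Poor [20].

## 4. The Triangular Factors of Toeplitz-like Matrices.

Let $Z$ be the lower shift matrix, and number rows and columns from zero. We consider matrices with $A-ZAZ^T=GH$, where $G$ is $n$ by $r$ with rows $g_j$, and $H$ is $r$ by $n$ with columns $h_j$. Equivalently,

$$A_{ij}=\sum_{t=0}^{\min(i,j)}g_{i-t}h_{j-t}. \tag{9}$$

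The constants in this section depend only on $r$. The algebra in the next two lemmas is that of the generalized Schur algorithm, see Kailath and Sayed [9]. We give the proofs because we need bounds in this particular normalization.

A *state* is a finite list $x$ of row vectors $x_j=(g_j,h_j^T,b_j)$, where the $b_j$ are scalars. We put $|x|=\max_j\|x_j\|_2$, and write $A(x)$ for the matrix (9). If $d=g_0h_0\ne0$, let $\Pi=h_0g_0/d$. This is a projection with $g_0\Pi=g_0$ and $\Pi h_0=h_0$. Define $\Phi(x_0)=P+z^{-1}Q$ by

$$P=\begin{pmatrix}\Pi&0&0\\0&\Pi^T&0\\0&0&0\end{pmatrix},\qquad Q=\begin{pmatrix}I-\Pi&0&-h_0b_0/d\\0&I-\Pi^T&0\\0&0&1\end{pmatrix}. \tag{10}$$

Let $S(x)$ be the state, shorter by one entry, given by $x'_j=x_jP+x_{j+1}Q$. In components,

$$g'_j=g_j\Pi+g_{j+1}(I-\Pi),\qquad h'_j=\Pi h_j+(I-\Pi)h_{j+1},\qquad b'_j=b_{j+1}-\frac{A_{j+1,0}\,b_0}{d}.$$

**Lemma 2.** *The matrix $A(S(x))$ is the Schur complement of the entry $A_{00}=d$ in $A=A(x)$.*

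**Proof:** We have

$$g'_ih'_j=g_{i+1}h_{j+1}+\big(g_i\Pi h_j-g_{i+1}\Pi h_{j+1}\big).$$

When we sum along a diagonal as in (9), the terms in parentheses telescope. With $\mu=\min(i,j)$ they leave $g_{i-\mu}\Pi h_{j-\mu}-g_{i+1}\Pi h_{j+1}$. The first of these equals $g_{i-\mu}h_{j-\mu}$, because one of its indices is zero. The second equals $A_{i+1,0}A_{0,j+1}/d$. The sum is thus $A_{i+1,j+1}-A_{i+1,0}A_{0,j+1}/d$. $\square$

So $S$ is one step of Gaussian elimination on the matrix and the right hand side. Take $X=\sum x_jz^j$ and $\Phi_k=\Phi$ in (6). The coefficient of $z^j$ in a product $F\,(P+z^{-1}Q)$ is $F_jP+F_{j+1}Q$. Hence the state $x^{(k)}=S^k(x)$ consists of the coefficients of $z^0,\dots,z^{n-k-1}$ in $XM_{0,k}$.

Suppose that all leading sections are nonsingular. Write $A=LDU$, with $L$ and $U$ unit triangular and $D=\mathrm{diag}(d_k)$. Then

$$\xi_k=\big(g_0^{(k)},\,h_0^{(k)T},\,b_0^{(k)}\big),\qquad d_k=g_0^{(k)}h_0^{(k)},\qquad(L^{-1}b)_k=b_0^{(k)}. \tag{11}$$

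**Lemma 3.** *Let $x$ be a state of length at most $n$, and let $\beta\ge2$. Suppose that $|x|\le\beta$ and that every leading section of $A(x)$ has an inverse of norm at most $\beta$. Then all the products $M_{0,k}$ and all the states $S^k(x)$ are bounded by $(n\beta)^{O(1)}$.*

**Proof:** Let $\Pi_k$ be the projection at step $k$. Put $\Theta_k=I+(z-1)\Pi_k$ and $\Theta_{0,k}=\Theta_0\cdots\Theta_{k-1}$. By (10),

$$z^kM_{0,k}=\begin{pmatrix}\Theta_{0,k}&0&-c_k\\0&\Theta_0^T\cdots\Theta_{k-1}^T&0\\0&0&1\end{pmatrix},\qquad c_k=\sum_{j<k}\Theta_{0,j}\frac{h_0^{(j)}b_0^{(j)}}{d_j}. \tag{12}$$

Let $\mathcal H_j=\sum_{t=0}^jz^th_{j-t}$, and define $\mathcal H'_j$ in the same way from $S(x)$. Since $\Theta_0=z\Pi+(I-\Pi)$, we have

$$\Theta_0\mathcal H'_j=\Pi(\mathcal H_{j+1}-h_{j+1})+(I-\Pi)(\mathcal H_{j+1}-z^{j+1}h_0)=\mathcal H_{j+1}-\mathcal H_0\frac{A_{0,j+1}}d.$$

Let $A'=A(S(x))$. Eliminating the first row and column of $A_k$, and using Lemma 2, we get

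$$(\mathcal H_0,\dots,\mathcal H_{k-1})A_k^{-1}(b_j)_{j<k}=\frac{h_0b_0}d+\Theta_0\,(\mathcal H'_0,\dots,\mathcal H'_{k-2})(A'_{k-1})^{-1}(b'_j)_{j<k-1}.$$

By induction,

$$c_k=(\mathcal H_0,\dots,\mathcal H_{k-1})\,A_k^{-1}\,(b_j)_{j<k}. \tag{13}$$

Next let $\hat g_j=g_0+\dots+g_j$. These sums transform in the same way as a right hand side:

$$\hat g'_j=\hat g_j\Pi+(\hat g_{j+1}-g_0)(I-\Pi)=\hat g_{j+1}-\frac{A_{j+1,0}\,\hat g_0}d.$$

Moreover $\Theta_{0,k}=I+(z-1)\sum_{j<k}\Theta_{0,j}\Pi_j$, and $\Pi_j=h_0^{(j)}\hat g_0^{(j)}/d_j$. Applying (13) to each column of $(\hat g_j)$ gives

$$\Theta_{0,k}=I+(z-1)(\mathcal H_0,\dots,\mathcal H_{k-1})\,A_k^{-1}\,(\hat g_j)_{j<k}. \tag{14}$$

The right hand sides of (13) and (14) have norm $(n\beta)^{O(1)}$. The middle block of (12) is the product $\Theta_{0,k}$ that belongs to $A^T$, with generators $H^T$ and $G^T$, so it obeys the same bound. Finally, the entries of $S^k(x)$ are coefficients of $XM_{0,k}$. $\square$

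**Theorem 3.** *Suppose that the entries of $G$, $H$ and $b$ have modulus at most $\kappa$, and that $\|A_k^{-1}\|_2\le\kappa$ for $1\le k\le n$. Then the recursion (6), (10) is $\Gamma$-stable with $\Gamma=(n\kappa)^{O(1)}$.*

**Proof:** By Lemma 3, $|x^{(i)}|\le\beta$ for all $i$, with $\beta=(n\kappa)^{O(1)}$. The inverse of the $k$-th leading section of the Schur complement $A(x^{(i)})$ is a trailing block of $A_{i+k}^{-1}$. Its norm is therefore at most $\kappa$. Lemma 3, applied now to $x^{(i)}$, bounds all the $M_{i,j}$. This proves (a).

Put $\rho=1/(4n^2\kappa(2\beta+1))$. If $|y-x^{(i)}|\le2\rho$, then (9) gives

$$\|A(y)-A(x^{(i)})\|_2\le2n^2\rho(2\beta+1)=\frac1{2\kappa}.$$

So the leading sections of $A(y)$ have inverses of norm at most $2\kappa$, and no pivot vanishes. On this ball the maps $y\mapsto S^t(y)$ and $y\mapsto\Phi(y_0)$ are holomorphic, and by Lemma 3 they are bounded by $(n\kappa)^{O(1)}$. By Cauchy's estimate they have a common Lipschitz constant $\Lambda=(n\kappa)^{O(1)}$, $\Lambda\ge1$, on the balls $|y-x^{(i)}|\le\rho$. This constant does not depend on the number $t$ of steps.

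Now consider a $\delta$-run $\tilde\xi_0,\dots,\tilde\xi_k$. Put $\delta'=(\beta+1)\Lambda\delta$. We take $\Gamma$ so large that $\delta\le1/\Gamma$ implies $n\Lambda\delta'\le\rho/2$. Let $y^{(j)}$ be the state formed by the coefficients of $z^0,\dots,z^{n-j-1}$ in $X\tilde M_{0,j}$. We claim that

$$|y^{(j)}-x^{(j)}|\le j\Lambda\delta',\qquad0\le j\le k. \tag{15}$$

This holds for $j=0$. Assume it for all indices up to some $j<k$. For $i\le j$, the state $y^{(i+1)}$ is obtained from $y^{(i)}$ by using $\Phi(\tilde\xi_i)$ in place of $\Phi(y_0^{(i)})$. These two arguments differ by at most $\delta$, and both are within $\rho$ of $\xi_i$. Hence

$$|y^{(i+1)}-S(y^{(i)})|\le\delta'.$$

We write

$$y^{(j+1)}-x^{(j+1)}=\sum_{i=0}^j\Big\{S^{j-i}\big(y^{(i+1)}\big)-S^{j-i}\big(S(y^{(i)})\big)\Big\}.$$

The term with $i=j$ is at most $\delta'$. For $i<j$ both arguments are within $\rho$ of $x^{(i+1)}$, so the term is at most $\Lambda\delta'$. This proves (15).

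It follows that $\|\tilde\xi_k-\xi_k\|_2\le n\Lambda\delta'+\delta\le\rho$. Thus $\tilde M_k$ is defined, and

$$\|\tilde M_k-M_k\|\le\Lambda(n\Lambda\delta'+\delta)=(n\kappa)^{O(1)}\delta.$$

This is (b). The evaluation of (10) at $\tilde\xi_k$ takes $O(1)$ operations, and its only divisor is a pivot of modulus at least $1/(2\kappa)$. This gives (c). $\square$

**Theorem 4.** *Let $r$ be fixed, let $A=LDU$ and $b$ satisfy the hypotheses of Theorem 3, and put $p=\lceil\log_2(n\kappa/\epsilon)\rceil$. Then from $G$, $H$ and $b$ we can compute the entries of*

$$D,\quad L^{-1}b,\quad Lb,\quad U^{-1}b,\quad Ub,\quad A^{-1}b$$

*with error at most $\epsilon$ in $O(n\log n\log p)$ operations on numbers of $O(p)$ bits. They can also be computed in $O(np\log n\log p)$ bit operations.*

**Proof:** The entries of $L$ and $U$ have the form $g_j^{(k)}h_0^{(k)}/d_k$ and $g_0^{(k)}h_j^{(k)}/d_k$, and $|d_k|\ge1/\kappa$. Hence $A$, $L$, $D$, $U$ and their inverses all have norm $(n\kappa)^{O(1)}$. It is therefore enough to carry out each step below with error $\epsilon(n\kappa)^{-O(1)}$, which changes $p$ only by a constant factor.

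Append a zero column to $G$ and the row $(1,0,\dots,0)$ to $H$. This leaves $A$ unchanged, and makes the last component of $\mathcal H_j$ equal to $z^j$. Theorems 2 and 3 give the $\xi_k$ and $M_{0,n}$. We read $D$ and $L^{-1}b$ from (11). By (13), the last component of $c_n$ is $\sum_j(A^{-1}b)_jz^j$, so we also have $A^{-1}b$.

Next let $y$ be a given vector of norm $(n\kappa)^{O(1)}$, and consider the recursion with the right hand side $Ly$. By (11), its factors $M_k$ are determined by $g_0^{(k)}$, $h_0^{(k)}$ and $y_k$. They are thus known, to any accuracy $2^{-O(p)}$, although $Ly$ is not. Their partial products are bounded by Theorem 3. Corollary 1 and (13) then give $A^{-1}Ly$.

By (9), $A$ is a sum of $r$ products of triangular Toeplitz matrices, so it can be applied by $O(1)$ FFTs. The remaining vectors are

$$Lb=A\,(A^{-1}Lb),\qquad U^{-1}b=A^{-1}L\,(Db),\qquad Ub=D^{-1}L^{-1}(Ab).\qquad\square$$

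## 5. Reflection Coefficients and Schur Parameters.

For a positive definite matrix, a bound on the inverse implies the same bound for every leading section. This gives our main result.

**Theorem 5.** *Let $A_n=LDL^*$ be a Hermitian positive definite Toeplitz matrix with $a_0=1$ and $\|A_n^{-1}\|_2\le\kappa$. Let $\|b\|_\infty\le1$ and $p=\lceil\log_2(n\kappa/\epsilon)\rceil$. Then the following can all be computed with error at most $\epsilon$ in $O(n\log n\log p)$ operations on numbers of $O(p)$ bits, or in $O(np\log n\log p)$ bit operations:*

- *the reflection coefficients $\gamma_1,\dots,\gamma_{n-1}$;*
- *the pivots $d_0,\dots,d_{n-1}$;*
- *the products of $b$ with $L$, $L^*$ and their inverses.*

**Proof:** Positive definiteness gives $|a_k|\le1$, and interlacing gives $\|A_k^{-1}\|_2\le\kappa$ for all $k$. The matrix $A_n-ZA_nZ^T$ vanishes outside its first row and column. So it has generators with $r=2$ and entries of modulus at most one, and Theorem 4 applies with $U=L^*$.

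It remains to find the $\gamma_k$. Let $y=L^{-1}(a_1,\dots,a_{n-1},0)^T$. The factors of $A_k$ are the leading sections of $L$, $D$ and $L^*$. Hence (1) gives $\gamma_k=y_{k-1}/d_{k-1}$. Since $d_{k-1}\ge1/\kappa$, it suffices to compute $y$ and $D$ with error $\epsilon(n\kappa)^{-O(1)}$. $\square$

As $a_0=1$, any bound on the condition number of $A_n$ can serve as $\kappa$. We also note that $\det A_k=d_0\cdots d_{k-1}$, and that the quadratic form of $A_k^{-1}$ on the first $k$ entries of $b$ is $\sum_{j<k}|(L^{-1}b)_j|^2/d_j$. Thus the same computation supplies the two terms of the Gaussian likelihood for every sample length $k\le n$.

For matrices with a generating function, neither smoothness nor a positive lower bound is needed.

**Corollary 2.** *Let the $a_k$ be the Fourier coefficients of a function $f\ge0$ with mean one, and suppose that $f^{-t}$ is integrable for some $t>0$. Then for each fixed $c>0$, the quantities in Theorem 5 can be computed with error $n^{-c}$ in $O(n\log n\log\log n)$ operations on numbers of $O(\log n)$ bits. The constants depend on $f$ and $c$.*

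**Proof:** We use normalized measure on $[0,2\pi)$. Let $C=\int f^{-t}$ and $\lambda=(2Cn)^{-1/t}$. The set where $f<\lambda$ has measure at most $C\lambda^t=1/(2n)$. The trigonometric polynomial $u$ formed from a unit vector in $\mathbb C^n$ satisfies $\int|u|^2=1$ and $|u|^2\le n$. So at least half of its mass lies where $f\ge\lambda$, and $\int f|u|^2\ge\lambda/2$. Hence $\|A_n^{-1}\|_2\le2(2Cn)^{1/t}$, and $p=O(\log n)$. $\square$

We turn to Schur parameters. Let $u$ and $v$ be power series with $u(0)=1$, and let $\sigma=\pm1$. Define

$$s_0=\frac vu,\qquad\alpha_k=s_k(0),\qquad s_{k+1}=\frac1z\cdot\frac{s_k-\alpha_k}{1+\sigma\bar\alpha_ks_k}.$$

For $\sigma=-1$ this is the classical algorithm of Schur. For $\sigma=1$ it is the layer stripping that inverts the nonlinear Fourier transform on $SU(2)$. Let $T(u)$ be the $n$ by $n$ lower triangular Toeplitz matrix formed from the coefficients of $u$.

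**Theorem 6.** *Suppose that the first $n$ coefficients of $u$ and $v$ have modulus at most $\kappa$, and that $A=T(u)T(u)^*+\sigma T(v)T(v)^*$ is positive definite with $\|A^{-1}\|_2\le\kappa$. Then $\alpha_0,\dots,\alpha_{n-1}$ can be computed with error $\epsilon$ within the bounds of Theorem 4.*

**Proof:** Identify $u$ and $v$ with the vectors of their first $n$ coefficients. Then $A-ZAZ^T=uu^*+\sigma vv^*$, so Theorem 4 applies. We show that $(\alpha_k)=L^{-1}v$. (For $\sigma=1$, a formula of this kind is used by Ni and Ying [12].)

The entries of $A$ are the coefficients of $z^i\bar\zeta^j$ in

$$\mathcal K_{u,v}=\frac{u(z)\overline{u(\zeta)}+\sigma v(z)\overline{v(\zeta)}}{1-z\bar\zeta}.$$

The first pivot is $d=1+\sigma|\alpha_0|^2>0$. Put

$$u'=\frac{u+\sigma\bar\alpha_0v}d,\qquad v'=\frac{v-\alpha_0u}{dz}.$$

Then $u'(0)=1$, $s_1=v'/u'$, and $u'$ is the first column of $L$. Expanding the products gives

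$$\mathcal K_{u,v}-d\,u'(z)\overline{u'(\zeta)}=d\,z\bar\zeta\,\mathcal K_{u',v'},\qquad v-\alpha_0u'=zv'.$$

By the first identity, the Schur complement is $d$ times the matrix of order $n-1$ formed from $u'$ and $v'$. By the second, forward substitution on $v$ produces $\alpha_0$ and leaves the right hand side $v'$. The claim follows by induction. $\square$

*Remark:* In quantum signal processing one has $\sigma=1$ and polynomials $u_0$, $v_0$ with $|u_0|^2+|v_0|^2=1$ on the unit circle. Suppose that both are given and that $|u_0|\ge\lambda>0$ on the closed unit disk. After division by $u_0(0)$, the coefficients are at most $1/\lambda$ and $\|T(u)^{-1}\|_2\le1/\lambda$. Theorem 6 then applies with $\kappa=2/\lambda^2$, and the cost is $O(n\log n\log\log(n/\lambda\epsilon))$. The inverse transform of Ni, Sarkar, Ying and Lin [11] takes $O(n\log^2n)$ operations.

## 6. Comparison with Convolution.

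Computing reflection coefficients contains convolution as a special case, even for very well conditioned matrices.

**Theorem 7.** *Let $u(z)=\sum_{k=1}^{n-1}u_kz^k$ with $|u_k|\le1$, and let $\tau=\epsilon/(16n^3)$. The Hermitian Toeplitz matrix with $a_0=1$ and $a_k=\tau u_k$ for $k\geq 1$ is positive definite, with condition number at most $3$. For $1\le k<n$, the coefficient of $z^k$ in $u^2$ differs from $(\tau u_k-\gamma_k)/\tau^2$ by at most $\epsilon/2$.*

**Proof:** Write $A_k=I+\tau B_k$. Then $\|B_k\|_2\le2n$ and $\tau\|B_k\|_2\le1/2$, which gives the first assertion. Inserting $A_k^{-1}=I-\tau B_k+\tau^2B_k^2A_k^{-1}$ in (1), we find

$$\Big|\gamma_k-\tau u_k+\tau^2\sum_{j=1}^{k-1}u_{k-j}u_j\Big|\le8\tau^3n^{5/2}\le\frac{\tau^2\epsilon}2.\qquad\square$$

A product of two polynomials is a combination of two squares. Hence any method that computes reflection coefficients to every accuracy $n^{-c}$ also multiplies polynomials with bounded coefficients to such accuracies, at the same order of cost. For polynomial $\kappa$ and $1/\epsilon$, the operation count in Theorem 5 therefore cannot be lowered by more than the factor $\log\log n$ without improving on convolution by the FFT.

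In bit operations, our bound $O(np\log n\log p)$ has the same order as a single radix two FFT on $p$-bit numbers, when both use the integer multiplication of [8]. A slightly faster multiplication is announced in [13]; we have not used it.

The results above are asymptotic and approximate. We have not optimized the constants in §2, and we report no numerical experiments. The theorems do not improve the cost of computing the $\gamma_k$ exactly. We leave open whether the factor $\log p$ can be removed from the operation count.
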